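# A SHORT ANALYSIS OF STOCHASTIC SOFT-BAYES FOR POSITRON EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic Soft-Bayes, due to Li, is an online algorithm for maximum-likelihood reconstruction in positron emission tomography (PET). Its $O(\sqrt{(d\log d)/T})$ error guarantee, in dimension $d$ after $T$ iterations, is taken from the regret analysis of Soft-Bayes. We replace that analysis by one chain of inequalities, based on $\log x\le x-1$, and one telescoping sum. The regret analysis requires a correction step that Stochastic Soft-Bayes omits, so we also treat the algorithm exactly as published. For every data-set, we prove the claimed rate with an absolute leading constant, and almost sure convergence to a single maximum-likelihood estimate. The error bound has a data-dependent $O(1/T)$ term. The correction step removes this term, and a three-dimensional example shows that it cannot be dropped without the correction.

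***Index Terms*—** Positron emission tomography, Soft-Bayes, online portfolio selection, reverse Jensen inequality, almost sure convergence.

## 1. INTRODUCTION

In positron emission tomography (PET), a non-negative signal is estimated from a large number of Poisson counts. An algorithm that reads one count per iteration is therefore attractive. The usual analyses of such algorithms do not apply, because the logarithms in the log-likelihood have unbounded derivatives.

Li [1] recast the problem as online portfolio selection and applied the Soft-Bayes algorithm of Orseau, Lattimore, and Legg [2]. The main result, [1, Proposition 1], asserts that the iterates converge to a maximum-likelihood estimate and that the expected optimization error is $O(\sqrt{(d\log d)/T})$. The proof cites the regret bound of [2], which contains all of the difficulty.

How much work does the result need? We show that very little is needed to replace the cited analysis. There is, however, a gap to fill. The anytime regret bound of [2] concerns an iteration with an *online correction*, and the algorithm in [1] has none. Moreover, a bound on function values does not make the iterates converge when the estimate is not unique. This paper contains the following.

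- A half-page proof of the guarantee that the published argument yields, namely, the rate for the corrected iteration, uniformly in the data (Section 4). This is the simplification.
- A proof, from the same inequality, of both assertions of [1, Proposition 1] for the algorithm as published, on every data-set (Section 5).
- An example showing that, without the correction, a bound uniform in both the data and $T$ must lose a factor $\log T$ (Section 6).

We use no result from online learning, and only textbook facts from probability.

## 2. RELATED WORK

The closest work is [2], which applies Prod [3] to the linearized logarithmic loss and gives the simplest proof of the regret bound known to us. Its anytime analysis uses a reverse Jensen inequality proved in an appendix, a five-part lemma on the corrected update, and a generic regret lemma; these also serve finer bounds that we do not pursue. Our Lemma 1 is that reverse Jensen inequality combined with the idea, also from [2], of bounding a maximum by a sum. The correction and its treatment by concavity are likewise from [2]. Our contribution in Section 4 is the direct proof (6) and the use of a single potential, which the correction can only increase.

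Soft-Bayes was later given an adaptive step size [4] and a quantum extension [5]. Tsai, Cheng, and Li [6] obtained $O(\sqrt{dT\log T})$ regret by a short argument, but for a different algorithm and through the theory of self-concordance and relative smoothness.

Decreasing step sizes are a known source of trouble. The issue is noted in [2], and uncorrected mirror descent can suffer linear regret against an adversary [7, 8]. We are not aware of an earlier analysis of the uncorrected iteration in [1] that addresses it.

Section 5 borrows three familiar ideas. The first inequality in (7) is the optimality condition for log-optimal portfolios [9]. The comparison of two cluster points is Opial's argument [10], with the relative entropy as in the analysis of expectation maximization [11]. A second-order drift along the set of minimizers, as in (12), is known for stochastic gradient descent [12].

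## 3. EQUIVALENT FORMULATION AND THE ALGORITHM

We write $v^{(j)}$ for the $j$-th entry of a vector $v$, $\Delta$ for the probability simplex in $\mathbb R^d$ with $d\ge2$, and $\cdot$ for the entry-wise product. The data are vectors $a_1,\dots,a_n\in\mathbb R_+^d$ and counts $y_1,\dots,y_n$. A maximum-likelihood estimate minimizes

$$\sum_{i=1}^n\bigl(\langle a_i,x\rangle-y_i\log\langle a_i,x\rangle\bigr)\tag{1}$$

over $x\in\mathbb R_+^d$. As is implicit in [1], we assume that $Y:=\sum_iy_i$ and all $A_j:=\sum_ia_i^{(j)}$ are positive, and that $a_i\neq0$ whenever $y_i>0$.

Set $b_i^{(j)}:=Ya_i^{(j)}/A_j$ and $p_i:=y_i/Y$. From now on, $i$ ranges over the indices with $p_i>0$. Define

$$f(z):=-\sum_ip_i\log\langle b_i,z\rangle,\qquad z\in\Delta.$$

This function is convex and lower semi-continuous, so it attains its finite minimum $f^\star$ on a compact set $S$. For $x^{(j)}=\tau Yz^{(j)}/A_j$ with $\tau>0$ and $z\in\Delta$, the function (1) equals $Y(\tau-\log\tau+f(z))$. Hence, the maximum-likelihood estimates correspond to $\tau=1$ and $z\in S$. This reformulation is due to Ben-Tal, Margalit, and Nemirovski [13].

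Let $z_1=(1/d,\dots,1/d)$, and let $i_1,i_2,\dots$ be independent with $\mathsf P(i_t=i)=p_i$. Define

$$\kappa:=\sqrt{\frac{2d}{\log d}},\qquad\eta_t:=\frac1{\kappa\sqrt t},\qquad g_t:=\frac{b_{i_t}}{\langle b_{i_t},z_t\rangle},\qquad w_t:=(1-\eta_t)z_t+\eta_t\,g_t\cdot z_t.$$

Stochastic Soft-Bayes [1, Algorithm 1] is the iteration

$$z_{t+1}=w_t,\tag{2}$$

whereas the corrected iteration of [2] is

$$z_{t+1}=\beta_tw_t+(1-\beta_t)z_1,\qquad\beta_t:=\eta_{t+1}/\eta_t.\tag{3}$$

In both cases the output is $x_T^{(j)}:=Y\bar z_T^{(j)}/A_j$, where $\bar z_T:=(z_1+\dots+z_T)/T$. Since $\kappa>2$, we have $\eta_t<1/2$, and all $z_t$ and $w_t$ are positive vectors in $\Delta$. Notice also that $2d\eta_t=(\kappa\log d)/\sqrt t$ and $\kappa\log d=\sqrt{2d\log d}$.

Let $\varepsilon_t:=f(z_t)-f^\star$, and let $\mathsf E_t$ denote the expectation given $i_1,\dots,i_{t-1}$. By the definition and convexity of $f$, for every $u\in S$,

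$$\mathsf E_t\log\langle g_t,u\rangle=\varepsilon_t,\qquad\mathsf Ef(\bar z_T)-f^\star\le\frac1T\sum_{t=1}^T\mathsf E\,\varepsilon_t.\tag{4}$$

This is all we need of online-to-batch conversion [14]. Finally, define $\Phi(z):=-\sum_j\log(dz^{(j)})$. Then $\Phi(z_1)=0$, and $\Phi\ge0$ on $\Delta$ because $\log x\le x-1$.

## 4. A SHORT PROOF OF THE SOFT-BAYES GUARANTEE

**Lemma 1** *Let $\eta\in(0,1/2]$, $u\in\Delta$, $g\in\mathbb R_+^d$, and $r^{(j)}:=1-\eta+\eta g^{(j)}$. Then,*

$$\log\langle g,u\rangle\le\sum_j\Bigl(1+\frac{u^{(j)}}\eta\Bigr)\log r^{(j)}+2d\eta.\tag{5}$$

*Proof.* We may assume $\langle g,u\rangle>0$. Let $m:=\max_jr^{(j)}$ and $\lambda:=-\log(1-\eta)$. Then,

$$1+\log\frac{\langle g,u\rangle}m\;\le\;\frac{\langle g,u\rangle}m\;\le\;\sum_ju^{(j)}\frac{g^{(j)}}{r^{(j)}}\;\le\;\frac1\eta\sum_ju^{(j)}\bigl(\log r^{(j)}+\lambda\bigr).\tag{6}$$

Both outer steps are $\log x\le x-1$, the last with $x=(1-\eta)/r^{(j)}$. The same inequality gives $\lambda\le\eta/(1-\eta)$, so $\lambda/\eta-1\le\lambda\le2\eta$. Therefore,

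$$\log\langle g,u\rangle\le\frac1\eta\sum_ju^{(j)}\log r^{(j)}+(\log m+\lambda).$$

The last term is one of the $d$ non-negative numbers $\log r^{(j)}+\lambda$. Bounding it by their sum gives (5). □

The point of (6) is to take the tangent of the logarithm at $m$ rather than at $1$. A large gradient is then divided by a correspondingly large number, and no bound on it is needed.

**Theorem 1** *For the corrected iteration (3), every data-set, and every $T\in\mathbb N$,*

$$\mathsf Ef(\bar z_T)-f^\star\le3\sqrt{\frac{2d\log d}T}.$$

*Proof.* Fix $u\in\Delta$ and let $\Psi_t(z):=\sum_j(1+u^{(j)}/\eta_t)\log(dz^{(j)})$. Lemma 1 reads

$$\log\langle g_t,u\rangle\le\Psi_t(w_t)-\Psi_t(z_t)+2d\eta_t.$$

By concavity, $\log(dz_{t+1}^{(j)})\ge\beta_t\log(dw_t^{(j)})$, so

$$\Psi_{t+1}(z_{t+1})\ge\Psi_t(w_t)+(1-\beta_t)\Phi(w_t)\ge\Psi_t(w_t).$$

Moreover, $\Psi_1(z_1)=0$, and $\Psi_T\le(\log d)/\eta_T$ on $\Delta$ since $\Phi\ge0$. Summing over $t$ gives

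$$\sum_{t=1}^T\log\langle g_t,u\rangle\le\frac{\log d}{\eta_T}+2d\sum_{t=1}^T\eta_t\le3\sqrt{2dT\log d}.$$

Take $u\in S$ and apply (4). □

The last display holds for any sequence of non-zero vectors in $\mathbb R_+^d$ in place of $(b_{i_t})$. It is thus the anytime regret bound that [1] cites, and the published argument has been replaced in full.

## 5. PET BY STOCHASTIC SOFT-BAYES WITHOUT CORRECTION

We now prove [1, Proposition 1] for the algorithm as published.

**Theorem 2** *For the iteration (2) and every data-set, the following hold.*

*(i) There is a number $C$, depending on the data but not on $T$, such that*

$$\mathsf Ef(\bar z_T)-f^\star\le26\sqrt{\frac{d\log d}T}+\frac CT,\qquad\forall T\in\mathbb N.$$

*The left-hand side is also at most $(3+\log T)\sqrt{8d(\log d)/T}$.*

*(ii) Almost surely, $(x_t)_{t\in\mathbb N}$ converges to a maximum-likelihood estimate.*

We first record the optimality condition. For $u\in S$ and $z\in\Delta$, let $\mu_i:=\langle b_i,u\rangle>0$ and $s_i:=\langle b_i,z\rangle/\mu_i$. Then,

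$$\sum_ip_is_i\le1,\qquad f(z)-f^\star=-\sum_ip_i\log s_i\ge\sum_ip_i(\sqrt{s_i}-1)^2.\tag{7}$$

The first inequality is $\langle\nabla f(u),z-u\rangle\ge0$. The second follows from the first and $\log s\le2(\sqrt s-1)$. Taking $z\in S$ shows that $\mu_i$ does not depend on the choice of $u\in S$.

### 5.1. Proof of the rate

We compare each iterate with the minimizer best suited to it. Define

$$V(z):=\min_{u\in S}\sum_ju^{(j)}\log\frac1{z^{(j)}}\ge0,\qquad\rho_t:=\frac{\mu_{i_t}}{\langle b_{i_t},z_t\rangle},$$

and write $V_t:=V(z_t)$ and $\Phi_t:=\Phi(z_t)$. Lemma 1, with $u$ attaining $V_t$, gives

$$\log\rho_t\le\frac{V_t-V_{t+1}}{\eta_t}+\Phi_t-\Phi_{t+1}+2d\eta_t.\tag{8}$$

Take expectations and sum by parts. Since $\sqrt t-\sqrt{t-1}\le1/\sqrt t$,

$$\sum_{t=1}^T\mathsf E\,\varepsilon_t\le\kappa\sum_{t=1}^T\frac{\mathsf EV_t+\log d}{\sqrt t}.\tag{9}$$

To bound $V_t$, we exponentiate (8). With $W_t:=V_t+\eta_t\Phi_t$, and since $\eta_{t+1}\le\eta_t$, we get $e^{W_{t+1}}\le d^{1/t}\rho_t^{-\eta_t}e^{W_t}$. By Jensen's inequality and (7), $\mathsf E_t\rho_t^{-\eta_t}\le1$. As $W_1=\log d$, it follows that

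$$\mathsf Ee^{V_t}\le\mathsf Ee^{W_t}\le e^{L_t},\qquad L_t:=(2+\log t)\log d.$$

In particular $\mathsf EV_t\le L_t$, and (9) yields

$$\sum_{t=1}^T\mathsf E\,\varepsilon_t\le(3+\log T)\sqrt{8dT\log d}.\tag{10}$$

It remains to remove the logarithm. Each $u\in S$ has a neighborhood in $\Delta$ on which $z\ge u/2$ entry-wise, and hence $V(z)\le\log(2d)$. By compactness and lower semi-continuity, there is a $\delta>0$ such that $\varepsilon_t<\delta$ implies $V_t\le\log(2d)$. Since $V_t\le L_t+e^{V_t-L_t}$ always holds,

$$V_t\le\log(2d)+\frac{L_t}\delta\varepsilon_t+e^{V_t-L_t}.$$

The last term has expectation at most $1$. Substituting into (9) and using $1+\log2\le2.5\log d$, we obtain

$$\sum_{t=1}^T\Bigl(1-\frac{\kappa L_t}{\delta\sqrt t}\Bigr)\mathsf E\,\varepsilon_t\le9\sqrt{2dT\log d}.$$

All but finitely many coefficients on the left exceed $1/2$, and each $\mathsf E\,\varepsilon_t$ is finite. Hence,

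$$\sum_{t=1}^T\mathsf E\,\varepsilon_t\le18\sqrt{2dT\log d}+C.\tag{11}$$

Part (i) follows from (4), (10), and (11). □

### 5.2. Proof of convergence

By (11) and the Cauchy–Schwarz inequality, $\sum_{t\le T}\mathsf E\sqrt{\varepsilon_t}=O(T^{3/4})$. Summing over dyadic blocks shows that $\sum_t\sqrt{\varepsilon_t}/t$ has finite expectation, so it is almost surely finite. Kronecker's lemma then gives $T^{-1}\sum_{t\le T}\sqrt{\varepsilon_t}\to0$. In particular, $(z_t)$ has a cluster point $u\in S$.

Suppose it has no other cluster point in $S$. Then $\varepsilon_t$ is bounded away from zero at the large times when $z_t$ lies outside a given neighborhood of $u$. These times must have density zero, so $\bar z_t\to u$, as required. This already proves (ii) when the estimate is unique. In general, we exclude a second cluster point in three steps.

*The vectors $g_t$ are almost surely bounded.* Fix $i$, and let $c_i$ be the smallest positive entry of $b_i$. By (2),

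$$\langle b_i,z_{k+1}\rangle\ge(1-\eta_k)\langle b_i,z_k\rangle+c_i\eta_k\mathbf 1\{i_k=i\}.$$

Consider the $\lceil\sqrt t\rceil$ iterations preceding $t$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for all large $t$, at least $p_i\sqrt t/2$ of them draw $i$. The sum of their step sizes tends to $1/\kappa<1/2$, so the product of their factors $1-\eta_k$ is eventually at least $1/2$. Thus $\langle b_i,z_t\rangle\ge c_ip_i/(4\kappa)$ for all large $t$.

*Almost surely, for all $u,u'\in S$, the sequence $h_t:=\sum_j(u'-u)^{(j)}\log z_t^{(j)}$ has a limit in $[-\infty,\infty]$.* By the first step and (7), $g_t=b_{i_t}/\mu_{i_t}+O(\sqrt{\varepsilon_t})$, where constants may depend on the sample path. Let $q_t^{(j)}:=(b_{i_t}^{(j)}/\mu_{i_t}-1)^2$. Taylor's theorem gives

$$\log\frac{z_{t+1}^{(j)}}{z_t^{(j)}}=\eta_t\bigl(g_t^{(j)}-1\bigr)-\frac{q_t^{(j)}}{2\kappa^2t}+O\Bigl(\frac{\sqrt{\varepsilon_t}}t+t^{-3/2}\Bigr).\tag{12}$$

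The first term contributes nothing to $h_t$, because $\langle g_t,u\rangle=\langle g_t,u'\rangle$ and $u,u'\in\Delta$. The remainder is summable. The vectors $q_t$ are bounded, independent, and identically distributed, so $\sum_t(q_t-\mathsf Eq_1)/t$ converges almost surely. Hence, $h_t$ is a fixed multiple of $\sum_{k<t}1/k$ plus a convergent sequence. The exceptional null set does not depend on $u$ and $u'$.

*There is only one cluster point in $S$.* Suppose $u\ne u'$ are two, and let $D(u\|z):=\sum_ju^{(j)}\log(u^{(j)}/z^{(j)})$ be the relative entropy. The sequence $D(u\|z_t)-D(u'\|z_t)$ differs from $h_t$ by a constant, so it has a limit in $[-\infty,\infty]$. Along a subsequence tending to $u$, the limit is $-D(u'\|u)<0$. Along one tending to $u'$, it is $D(u\|u')>0$. This is a contradiction. □

## 6. NECESSITY OF THE DATA-DEPENDENT TERM

One might read the $O(\cdot)$ in [1, Proposition 1] as a single constant valid for all data and all $T$. Theorem 1 proves that statement for (3). For (2) it is false, and the second bound in Theorem 2(i) has the right order in $T$.

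**Proposition 1** *Let $d=n=3$. There is a constant $c>0$ such that, for every large $T$, the iteration (2) satisfies $\mathsf Ef(\bar z_T)-f^\star\ge c(\log T)/\sqrt T$ on some data-set.*

*Proof.* Let $\gamma:=(\log T)/(144\kappa\sqrt T)\le1$ and $\theta:=1/(1+\gamma)$. Take $(y_1,y_2,y_3)=(1,1,0)$ and

$$a_1=(2,0,\theta),\qquad a_2=(0,2,\theta),\qquad a_3=(0,0,2-2\theta).$$

Then $b_i=a_i$ and $e^{-2f(z)}=(2z^{(1)}+\theta z^{(3)})(2z^{(2)}+\theta z^{(3)})$. This product is at most $(1-(1-\theta)z^{(3)})^2$ by the AM–GM inequality, and at most $4z^{(1)}z^{(2)}+2z^{(3)}$ by expansion. Therefore,

$$f(z)\ge\frac\gamma2z^{(3)},\qquad2z^{(3)}\ge1-2f(z)-4z^{(1)}z^{(2)},\tag{13}$$

and $f^\star=f(1/2,1/2,0)=0$.

Define $H_t:=2(1+\gamma)\log(3z_t^{(3)})-\log(9z_t^{(1)}z_t^{(2)})$, so that $H_1=0$. Let $\xi:=\eta_t/((1-\eta_t)\langle b_{i_t},z_t\rangle)\ge\eta_t/2$. Bernoulli's inequality gives $(1+\theta\xi)^{1+\gamma}\ge1+\xi$. Using also $\log x\ge1-1/x$, we have, for either value of $i_t$,

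$$H_{t+1}-H_t=\log\frac{(1+\theta\xi)^{2(1+\gamma)}}{1+2\xi}+2\gamma\log(1-\eta_t)\ge\frac{\xi^2}{(1+\xi)^2}-4\gamma\eta_t\ge\frac{\eta_t^2}9-4\gamma\eta_t.$$

Hence, for $T/2\le t\le T$,

$$H_t\ge\frac{\log t}{9\kappa^2}-\frac{8\gamma\sqrt t}\kappa\ge\frac{\log(T/4)}{18\kappa^2}.$$

On this range, $z_t^{(1)}z_t^{(2)}\le9e^{-H_t}$ tends to zero uniformly as $T\to\infty$. Sum the second inequality in (13) over the range and apply (10), which is uniform in the data. We obtain $\mathsf E\bar z_T^{(3)}\ge1/4-o(1)$. The first inequality in (13) then gives $\mathsf Ef(\bar z_T)\ge\gamma/10$ for all large $T$. □

## 7. CONCLUDING REMARKS

The unbounded gradients of the logarithmic loss are handled by the single chain (6). With the online correction, the error guarantee follows by telescoping. Without it, the same inequality yields the guarantee stated in [1] for each data-set, but the worst case over data-sets is larger by a factor $\log T$. The correction costs $O(d)$ operations per iteration, so it is the natural choice when a data-independent iteration count is wanted.

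We have proved almost sure convergence to a single estimate for the published iteration (2). For (3), Theorem 1 and compactness show that the distance from $x_T$ to the set of estimates vanishes in probability. We have not studied whether (3) selects one estimate when there are several.
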